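# On uniform null-controllability in logarithmic time of transport-diffusion equations with analytic hyperbolic velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null-controllability cost of a transport-diffusion equation with small viscosity $\varepsilon$, on a closed analytic manifold or in an analytic domain with Neumann conditions. The velocity is analytic, time-periodic and tangential, and some of its trajectories may never enter the control region. Firstly, we assume that the flow has a Lipschitz strong stable bundle, tangent to the boundary, and that every stable leaf has a point whose backward trajectory enters the control region. We prove that the cost in time $T\ge1$ is at most $C\exp(Ce^{-cT}/\varepsilon)$, so it is bounded after a time of order $\log(1/\varepsilon)$. For the geodesic flow of a closed negatively curved analytic surface, this holds for every nonempty open control region. Secondly, we obtain a bounded cost in logarithmic time for incompressible flows in domains of dimension two or three whose trapped trajectories lie in an interior, locally maximal hyperbolic set. The order $\log(1/\varepsilon)$ is optimal as soon as one trajectory stays away from the control region. The main tool is an Agmon inequality for complex deformations of the Lagrangian coordinates.

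## 1. Introduction and main results

For small diffusivity, the cost of controlling a transport-diffusion equation depends on the trajectories of the velocity. The known uniform bounds require all of them to be flushed. This paper is about what happens when some are trapped.

The following assumptions are made throughout.

- **(A1)** $\Omega$ is either a bounded domain of $\mathbb R^d$ with real-analytic boundary $\Gamma$, or a closed connected real-analytic Riemannian manifold of dimension $d$, in which case $\Gamma=\varnothing$. The control region $\omega$ is a nonempty relatively open subset of $\overline\Omega$.
- **(A2)** The velocity $\mathbf B(x,t)$ is real-analytic near $\overline\Omega\times\mathbb R$, is $1$-periodic in $t$, and satisfies $\mathbf B\cdot\mathbf n=0$ on $\Gamma$.

For $\varepsilon\in(0,1]$ we consider
$$\partial_ty-\varepsilon\Delta y+\mathbf B\cdot\nabla y=u\mathbf 1_\omega,\qquad \partial_{\mathbf n}y=0\ \text{on }\Gamma,\qquad y(\cdot,0)=y_0,\tag{1.1}$$
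and the adjoint system
$$\partial_t\varphi+\varepsilon\Delta\varphi+\nabla\cdot(\varphi\mathbf B)=0,\qquad \partial_{\mathbf n}\varphi=0\ \text{on }\Gamma,\qquad\varphi(\cdot,T)=\varphi_T.\tag{1.2}$$
The cost of steering the unit ball of $L^2(\Omega)$ to zero at time $T$, with controls in $L^2(\omega\times(0,T))$, is by duality
$$\mathcal K(\varepsilon,T)=\sup_{\varphi_T\ne0}\frac{\|\varphi(\cdot,0)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega\times(0,T))}}.$$
It is nonincreasing in $T$.

Let $\varPhi(t,t_0,x_0)$ be the flow of $\mathbf B$, and put
$$\Psi_t=\varPhi(-t,0,\cdot),\qquad f=\Psi_1 .$$
Then $\Psi_{t+k}=\Psi_t\circ f^k$ for $k\in\mathbb Z$. In this setting, the flushing condition of [10, 8] asks that every backward trajectory $\{\Psi_t(x):t>0\}$ meet $\omega$. We ask this of only one point in each stable leaf.

**Definition 1.1.** The flow satisfies **(H)** if there is a continuous $Df$-invariant splitting $T\overline\Omega=E\oplus E'$, with $E\neq0$, such that:

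- $E$ is Lipschitz, and is tangent to $\Gamma$ along $\Gamma$;
- for some $n_0\geq1$, $|Df^{n_0}v|\ge2\max(1,|Df^{n_0}v'|)$ for all $x$ and all unit vectors $v\in E_x$, $v'\in E'_x$.

Thus $E$ is a strong stable bundle for the flow of $\mathbf B$. It is tangent to a foliation, whose leaf through $x$ is denoted by $W(x)$. The *leafwise flushing condition* is
$$\forall x\in\overline\Omega,\quad\exists x'\in W(x),\quad\exists t>0,\qquad\Psi_t(x')\in\omega.\tag{LFC}$$

**Theorem 1.2.** *Assume (A1), (A2), (H) and (LFC). There are $C,c>0$ such that*
$$\mathcal K(\varepsilon,T)\le C\exp\Big(\frac{Ce^{-cT}}{\varepsilon}\Big)\qquad\text{for all }\varepsilon\in(0,1],\ T\ge1.\tag{1.3}$$
*In particular, the cost is bounded independently of $\varepsilon$ for $T\ge1+c^{-1}\log(1/\varepsilon)$.*

**Corollary 1.3.** *Let $\mathbf B$ be an analytic transitive Anosov vector field with Lipschitz strong stable bundle, on a closed connected analytic Riemannian manifold. Then (1.3) holds for every nonempty open set $\omega$.*

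**Example 1.** Corollary 1.3 applies to the geodesic flow on the unit tangent bundle of a closed connected negatively curved analytic manifold that is a surface, or is strictly $1/4$-pinched, or is locally symmetric. The stable bundle is $C^1$ in the first two cases [11] and analytic in the third. The Laplacian may come from any analytic metric. Every small enough ball misses a closed orbit, so the flushing condition fails for it.

**Corollary 1.4.** *Under the assumptions of Theorem 1.2, let $\mathbf B$ be autonomous. There is $C>0$, independent of $\varepsilon\in(0,1]$ and $\lambda\in\mathbb C$, such that every solution of $-\varepsilon\Delta\phi-\nabla\cdot(\phi\mathbf B)=\lambda\phi$, $\partial_{\mathbf n}\phi=0$, satisfies*
$$\|\phi\|_{L^2(\Omega)}\le Ce^{C|\operatorname{Re}\lambda|}\|\phi\|_{L^2(\omega)}.$$

The second main result concerns incompressible flows in the physical dimensions. It assumes hyperbolicity only where trajectories are trapped, and makes no assumption on the regularity of the invariant bundles.

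**Theorem 1.5.** *Assume (A1), (A2) and the following conditions:*

1. *$\Omega$ is a domain of $\mathbb R^2$ or $\mathbb R^3$, and $\nabla\cdot\mathbf B=0$;*
2. *$\Lambda\subset\Omega$ is a nonempty compact, locally maximal hyperbolic set of $f$;*
3. *for every $x\in\overline\Omega\setminus\Lambda$, the trajectory $\{\Psi_t(x):t\in\mathbb R\}$ meets $\omega$.*

*Then there are $C,C_1>0$ such that $\mathcal K(\varepsilon,T)\le C$ for $\varepsilon$ small enough and $T\ge C_1\log(1/\varepsilon)$.*

**Example 2.** The map $(x_1,x_2)\mapsto(a-x_1^2-x_2,x_1)$ is a rotation followed by a shear, hence the period map of a smooth Hamiltonian flow. For large $a$, its bounded orbits form a hyperbolic horseshoe [6]. Cut off the Hamiltonian outside a large disc containing the corresponding trajectories. Let $\Omega$ be a still larger disc, and let $\omega$ be the collar between the two. Conditions 2 and 3 persist under $C^1$-small perturbations, so Theorem 1.5 applies to nearby analytic tangential Hamiltonian velocities. Uncountably many of their trajectories never enter $\omega$.

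The third result shows that these time scales are sharp.

**Theorem 1.6.** *Assume (A1) and (A2).*

1. *If some backward trajectory stays at positive distance from $\omega$, there are $L,c,C>0$ such that*
$$\mathcal K(\varepsilon,T)\ge\exp\Big(\frac{ce^{-2LT}}{\varepsilon}-CT\Big)\qquad\text{for all }\varepsilon\in(0,1],\ T\ge1.\tag{1.4}$$
2. *Assume moreover that (H) holds, that $\sup_x\|Df^k(x)|_{E'}\|$ grows subexponentially as $k\to+\infty$, and that the union of the backward trajectories of some leaf is at positive distance from $\omega$. Then (1.4) holds for every $L>0$, with $c,C$ depending on $L$.*

By (1.4), a bounded cost requires $T\ge(\frac1{2L}-o(1))\log(1/\varepsilon)$. So in Examples 1 and 2, when a trajectory stays away from $\omega$, the time needed is exactly of order $\log(1/\varepsilon)$. Part 2 shows that, when $E'$ has subexponential growth, (LFC) is also necessary for a logarithmic time, up to the difference between $\omega$ and $\overline\omega$.

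**Remark 1.** Analyticity is used in an essential way in the upper bounds, and their constants are not claimed to be optimal. When $\Gamma\ne\varnothing$, both upper bounds require $\omega$ to meet $\Gamma$.

The vanishing viscosity problem was introduced by Coron and Guerrero [4], and Koike and Laheurte [15] recently determined the minimal times in their one-dimensional model. Guerrero and Lebeau [10] treated general velocities with Dirichlet conditions. They obtained uniform controllability in large time under flushing, and an exponential cost when a trajectory is trapped. Laurent and Léautaud [16] studied gradient flows. Neumann and Robin conditions were considered by Bárcena-Petisco [3] and by Et-Tahri, Bárcena-Petisco, Boutaayamou and Maniar [8, 9].

The starting point of this work is [8], which deals with time-dependent tangential velocities. Such flows have no exit, and their flushing condition is very restrictive; see [9, Remark 2]. To our knowledge, no earlier result gives a bounded cost in logarithmic time in the presence of trapping. Enhanced dissipation for Anosov flows [5, 20] gives at best an exponential decay in time, which needs a time $1/\varepsilon$ to offset an observability constant $e^{C/\varepsilon}$.

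Corollary 1.4 is a quantitative, viscous counterpart of Weich's theorem that Pollicott–Ruelle resonant states have full support [21]; see also [17]. Those works already exploit regularity along invariant leaves. It is also analogous to the control of Laplace eigenfunctions from any open set in [7], but the proofs are unrelated.

The mechanism is the following. The adjoint flow stretches the leaves, so it enlarges the radius of analyticity of a solution along them. We show that the diffusion does not destroy this gain, uniformly in $\varepsilon$, when the leaves depend in a Lipschitz way on the point. Smallness then spreads from $\omega$ along the leaves, and each period of fixed length multiplies the logarithm of the cost by a factor less than one, up to an additive constant.

Several devices are borrowed. They are the parameter trick for analyticity [1], Kaplan's use of the Hilbert transform for parabolic coercivity [13], the passage from interpolation inequalities to observability [18, 2], and the combination of Agmon and Carleman estimates from [10, 8].

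The paper is organized as follows. Section 2 studies the leaves and their complexifications. Section 3 introduces the analytic norms. Section 4 proves the Agmon inequalities, and Section 5 gives an observability inequality with exponential cost. The main results are proved in Section 6, and Section 7 lists open problems.

## 2. Some preliminary results on the leaves

**Notation.** The constants $C,c>0$ do not depend on $\varepsilon$ or on the solution. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and omit $Q$ when it is the whole set. Neighborhoods are relative to $\overline\Omega$, and $U\Subset U'$ means $\operatorname{dist}(U,\overline\Omega\setminus U')>0$.

We regard $\overline\Omega$ as analytically embedded in $\mathbb R^m$, with $m=d$ for a domain, and use Euclidean distances. Analytic maps and tensors are extended holomorphically to a neighborhood of $\overline\Omega$ in $\mathbb C^m$. For a manifold, this is done by composing with the nearest-point retraction $\pi$.

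We use a classical inequality. If $\mathcal B$ is a ball of $\mathbb R^N$ contained in $\{|\zeta|<\rho\}$, there are $C$ and $\vartheta\in(0,1)$ such that every $h$ holomorphic in $\{\zeta\in\mathbb C^N:|\zeta|<2\rho\}$ satisfies
$$\sup_{|\zeta|<\rho}|h|\le C\|h\|_{L^2(\mathcal B)}^{\vartheta}\sup_{|\zeta|<2\rho}|h|^{1-\vartheta}.\tag{2.1}$$
It follows from Cauchy's estimates, the two-constants theorem in each variable, and the three-circles theorem.

We treat two cases together.

In *case I*, that of (H), put $\Sigma=\overline\Omega$. Increasing $n_0$, we may replace the factor $2$ in (H) by $4$, for the Euclidean norm.

In *case II*, that of Theorem 1.5, put
$$\Sigma_r=\{x:\operatorname{dist}(f^{-k}x,\Lambda)\le r\ \text{ for all }k\ge0\},\qquad\Sigma=\Sigma_{r_0},$$
with $r_0$ small. We recall some standard consequences of local maximality, valid for small $r$ [14, Chapters 6 and 18].

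- Each point of $\Sigma_r$ lies on a small local unstable manifold of $\Lambda$, which we call its leaf.
- The tangent spaces to the leaves form a continuous bundle $E$ on $\Sigma_r$.
- A piece of leaf of uniform size around each point of $\Sigma_r$ lies in $\Sigma_{2r}$.
- The sets $f^{-k}(\Sigma_r)$ approach $\Lambda$ uniformly as $k\to+\infty$.

In both cases $f^{-1}(\Sigma)\subset\Sigma$, and we write $g=f^{n_0}$.

**Lemma 2.1.** *In case II, one can choose $n_0$ and then $r_0$ so that, on $\Sigma_{2r_0}$, $Dg$ expands $E$ and contracts $\mathbb R^d/E$ by a factor at least $4$, and $E$ is Lipschitz.*

*Proof.* This is the usual bunching argument [12]. The derivative at $E_y$ of the action of $Dg(y)$ on the Grassmannian has norm at most
$$k(y)=\|Dg(y)|_{\mathbb R^d/E}\|\,\|(Dg(y)|_E)^{-1}\|.$$
Let $E'$ be the stable bundle on $\Lambda$. Since $f$ preserves volume, $E$ and $E'$ are nontrivial. On $\Lambda$, the product $k(y)\|Dg(y)^{-1}\|$ is at most $C\|(Dg|_E)^{-1}\|$ where $\dim E'=1$. Where $\dim E'=2$, it is at most $C\|Dg|_{E'}\|^2$, because $\det Dg=1$. Here $C$ does not depend on $n_0$. We can therefore choose $n_0$, and then $r_0$, so that this product is at most $1/8$ and the first assertion holds.

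For nearby points $x=gy$ and $x'=gy'$ of $\Sigma_{2r_0}$,
$$\operatorname{dist}(E_x,E_{x'})\le2k(y)\operatorname{dist}(E_y,E_{y'})+C|x-x'|,\qquad|y-y'|\le2\|Dg(y)^{-1}\|\,|x-x'|.$$
Hence the finite number $M_\eta=\sup\operatorname{dist}(E_x,E_{x'})/(|x-x'|+\eta)$ satisfies $M_\eta\le M_\eta/2+C$. Let $\eta\to0$. ∎

Let $\Pi_x$ be the orthogonal projection of $\mathbb R^m$ onto $E_x$, extended to $\mathbb C^m$ by linearity.

**Proposition 2.2.** *In both cases there are $r>0$ and maps $P_\zeta:\Sigma\to\mathbb C^m$, for $\zeta\in\mathbb C^m$ with $|\zeta|<r$, having the following properties.*

1. *The map $\zeta\mapsto P_\zeta$ is bounded and holomorphic with values in $\operatorname{Lip}(\Sigma;\mathbb C^m)$, and $P_\zeta(x)=x+\Pi_x\zeta+O(|\zeta|^2)$. For real $\zeta$, the points $P_\zeta(x)$ fill a neighborhood of $x$ in its leaf.*
2. *We have $g^{-1}(P_\zeta(x))=P_\xi(g^{-1}x)$, where $\xi=\xi(x,\zeta)$ is holomorphic in $\zeta$, is real for real $\zeta$, and satisfies $|\xi|\le|\zeta|/2$.*
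3. *In case I, $P_\zeta$ is a homeomorphism of $\overline\Omega$ for real $\zeta$.*

*Proof.* **Step 1: Complex leaves.** Local strong unstable manifolds of $g$ are obtained as the fixed point of the graph transform, acting on $1$-Lipschitz graphs over balls of $E_x$ [12, Section 5]. Since $g$ is holomorphic near $\overline\Omega$, the same contraction acts on holomorphic graphs over balls of the complexified $E_x$. This class is closed under uniform limits.

So each local leaf is the real part of a complex leaf of uniform size, and $g^{-1}$ maps the complex leaf of $x$ into that of $g^{-1}x$. In case II, we do this at the points of $\Lambda$; for small $r_0$ the resulting leaves cover $\Sigma$.

In case I, the same construction for $f|_\Gamma$ shows that the leaves through $\Gamma$ lie in $\Gamma$. The other leaves do not reach $\Gamma$, because $E$ is Lipschitz and tangent to $\Gamma$.

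Define $P_\zeta(x)$ as the point near $x$ on the complex leaf of $x$ such that
$$\Pi_x(P_\zeta(x)-x)=\Pi_x\zeta .$$
It is holomorphic in $\zeta$ and uniformly bounded. Property 2 holds for small $r$, with $\xi=Dg^{-1}(x)\Pi_x\zeta+O(|\zeta|^2)$.

**Step 2: Lipschitz dependence.** For real $\zeta$, the curve $z(s)=P_{s\zeta}(x)$ solves $\dot z=(\Pi_x|_{E_z})^{-1}\Pi_x\zeta$. The right-hand side is Lipschitz in $(x,z)$. By Gronwall's lemma,
$$|P_\zeta(x)-P_\zeta(x')|\le C|x-x'|\qquad\text{for real }\zeta .$$

Put $\mathsf D(x,x';s)=\sup_{|\zeta|<s}|P_\zeta(x)-P_\zeta(x')|$ over complex $\zeta$, and let $y=g^{-1}x$, $y'=g^{-1}x'$. Write $P_\zeta(x)=g(P_\xi(y))$. For small $r$, the point $z=g(P_\xi(y'))$ lies on the complex leaf of $x'$, and
$$|z-P_\zeta(x)|\le C\,\mathsf D(y,y';r/2).$$
Since $\Pi$ is Lipschitz,
$$|z-P_\zeta(x')|\le C|\Pi_{x'}(z-x'-\zeta)|\le C\big(|z-P_\zeta(x)|+|x-x'|\big).$$
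Also $|x-x'|\le C|y-y'|\le C\,\mathsf D(y,y';r/2)$. Using (2.1) and the real estimate, we get
$$\mathsf D(x,x';r)\le C\,\mathsf D(y,y';r/2)\le C|y-y'|^\vartheta\,\mathsf D(y,y';r)^{1-\vartheta}.$$
The finite number $M_\eta=\sup\mathsf D(x,x';r)/(|x-x'|+\eta)$ thus satisfies $M_\eta\le CM_\eta^{1-\vartheta}$. It is bounded as $\eta\to0$, so the maps $P_\zeta$ are uniformly Lipschitz. Cauchy's formula then gives holomorphy with values in $\operatorname{Lip}$.

**Step 3: Case I.** We have $\|P_\zeta-\mathrm{id}\|_{\rm Lip}\le C|\zeta|$. For small real $\zeta$, the map $P_\zeta$ is therefore injective, and it sends $\Omega$ into $\Omega$ and $\Gamma$ into $\Gamma$. By invariance of domain, $P_\zeta(\Omega)$ is open and closed in $\Omega$, so $P_\zeta$ is onto. ∎

In case II, let $D=\operatorname{dist}(\cdot,\Sigma)$, and let $\mathcal T^\pm$ be the closed set of points $x$ such that $\Psi_t(x)\notin\omega$ whenever $\pm t\ge0$. By condition 3 and compactness, the sets $f^{\pm k}(\mathcal T^\pm)$ approach $\Lambda$ uniformly as $k\to+\infty$.

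**Lemma 2.3.** *In case II, the following hold.*

1. *There is an open neighborhood $V\Subset\Omega$ of $\Lambda$ with $\mathcal T^-\cap\overline V\subset\Sigma$, such that for each positive multiple $n$ of $n_0$,*
$$D(f^nx)\le\tfrac12D(x)\quad\text{in a neighborhood of }Z_n:=f^{-n}(\Sigma\cap\overline V).\tag{2.2}$$
2. *For each open neighborhood $V_1$ of $\Lambda$, there are $S_0$ and an open neighborhood $V_0\Subset V_1$ of $\Lambda$ with the following property. Every $x\in\Sigma\cap\overline{V_0}$ is joined, by a curve of its leaf contained in $\Sigma\cap V_1$, to a point $x'$ such that $\Psi_t(x')\in\omega$ for some $t\in(3,S_0)$.*

*Proof.* (1) The backward iterates of $\Sigma\cup\mathcal T^-$ approach $\Lambda$ uniformly. So we can take $V$ such that $(\Sigma\cup\mathcal T^-)\cap\overline V\subset\Sigma_{r_0/4}$.

Let $x$ be close to $Z_n$, and let $z\in\Sigma$ be a nearest point. For the same reason, $f^nz\in\Sigma_{r_0/2}$, so a piece of leaf of uniform size around $f^nz$ lies in $\Sigma$. Now
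$$f^nx=f^nz+Df^n(z)(x-z)+O(D(x)^2),$$
and the middle term is within $D(x)/4$ of $E_{f^nz}$ by Lemma 2.1. This proves (2.2).

(2) Let $\Lambda'$ be the set of $p\in\Lambda$ whose whole unstable manifold lies in $\Lambda$. It is compact, invariant, and a union of unstable manifolds. The computation above gives $\operatorname{dist}(gx,\Lambda')\le\frac12\operatorname{dist}(x,\Lambda')$ near $\Lambda'$. As $g$ preserves volume, $\Lambda'$ is empty.

Let $p\in\Lambda$, and let $W$ be a small disc around $p$ in its leaf. Suppose that no point of $W$ enters $\omega$ at a time $t>3$. Then $f^4W\subset\mathcal T^+$, so $f^kW$ approaches $\Lambda$. But $f^kW$ contains unstable discs around $f^kp$ with radii tending to infinity. Every limit point of $f^kp$ then belongs to $\Lambda'$, which is impossible.

Hence some $P_\zeta(p)$, with $\zeta$ real and as small as we wish, enters $\omega$ at a time $t>3$. By continuity, the curve $P_{s\zeta}(x)$, $0\le s\le1$, has the required property for all $x\in\Sigma$ near $p$. Compactness of $\Lambda$ gives $S_0$ and $V_0$. ∎

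## 3. Analytic norms and propagation of smallness

**Definition 3.1.** A family $(F_\zeta)$, with $\zeta$ in a ball around $0$ in $\mathbb C^N$ and $N\le2m$, is *admissible* if:

- $\zeta\mapsto F_\zeta$ is bounded and holomorphic with values in $\operatorname{Lip}(\overline\Omega;\mathbb C^m)$;
- $F_0=\mathrm{id}$, and $F_\zeta$ is a homeomorphism of $\overline\Omega$ for real $\zeta$.

After shrinking the ball, these homeomorphisms are uniformly bi-Lipschitz. For a continuous function $h$ on $\overline\Omega$, put
$$\mathcal N_\rho h(x)=\sup_{\zeta\in\mathbb C^N,\ |\zeta|<\rho}|h_x(\zeta)|,$$
where $h_x$ is the holomorphic extension of the function $\zeta\mapsto h(F_\zeta(x))$ from the real ball. The value is $+\infty$ if there is no such extension.

By Montel's theorem, $\mathcal N_\rho h$ is lower semicontinuous, and clearly $|h|\le\mathcal N_\rho h$. For functions of $(x,t)$, the operator $\mathcal N_\rho$ acts in $x$. We fix $R=4m$.

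**Lemma 3.2.** *Let $h(x,t)$ be continuous, let $Q$ be a measurable set of points $(x,t)$, and let $\varpi$ be a weight bounded above and below. Suppose that $\zeta\mapsto\varpi\,h(F_\zeta(x),t)$ extends holomorphically to $|\zeta|<R\rho$, with values in $L^2(Q)$ and norm at most $A$. Then $\|\varpi\,\mathcal N_\rho h\|_Q\le2^NA$.*

*Proof.* The ball contains the polydisc of radius $2\rho$. So the Taylor coefficients satisfy $\|c_\alpha\|_Q\le A(2\rho)^{-|\alpha|}$, and $\sum|c_\alpha|\rho^{|\alpha|}$ has norm at most $2^NA$. For almost every $(x,t)$, the Taylor series converges on $|\zeta|<\rho$. It equals $\varpi\,h(F_\zeta(x),t)$ for rational real $\zeta$, hence for all real $\zeta$ by continuity. ∎

Conversely, if $\mathcal N_\rho h\in L^2(Q)$, dominated convergence shows that $\zeta\mapsto h(F_\zeta(x),t)$ extends holomorphically to $|\zeta|<\rho$ with values in $L^2(Q)$. The extension is dominated by $\mathcal N_\rho h$.

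**Lemma 3.3.** *Let $O$ be open, and let $x_0,\dots,x_k\in O$ satisfy $x_{i+1}=F_{\zeta_i}(x_i)$, with $\zeta_i$ real and $|\zeta_i|<\rho$. For each neighborhood $U'$ of $x_k$, there are a neighborhood $U$ of $x_0$ and constants $C$, $\vartheta\in(0,1)$ such that, for all $h$,*
$$\|\mathcal N_\rho h\|_U\le C\|h\|_{U'}^\vartheta\,\|\mathcal N_{2\rho}h\|_O^{1-\vartheta}.$$

*Proof.* Let $k=1$. Choose a real ball $\mathcal B$ around $\zeta_0$ and a neighborhood $U\subset O$ of $x_0$ such that $F_\zeta(U)\subset U'$ for $\zeta\in\mathcal B$. Apply (2.1) to $h_x$, integrate over $U$, and use Hölder's inequality. The maps $F_\zeta$ are bi-Lipschitz, so
$$\int_U\int_{\mathcal B}|h(F_\zeta(x))|^2\,d\zeta\,dx\le C\|h\|^2_{U'}.$$
This proves the case $k=1$. The general case follows by induction, since $|h|\le\mathcal N_\rho h$. ∎

## 4. Agmon's inequalities

For integer $T$, the function $w(t)=\varphi(T-t)$ solves
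$$\partial_tw-\varepsilon\Delta w+\nabla\cdot(wX)=0,\qquad\partial_{\mathbf n}w=0,\qquad X(x,t)=-\mathbf B(x,-t).\tag{4.1}$$
The flow of $X$ is $\Psi_t$, and $\mathcal K(\varepsilon,T)$ is the best constant in $\|w(T)\|\le\mathcal K\|w\|_{\omega\times(0,T)}$.

From now on, a *solution* is a complex-valued solution of (4.1) with $L^2$ data. It exists for all later times and is smooth after the initial time. Its Lagrangian forms are
$$\ell(x,t)=w(\Psi_t(x),t),\qquad\ell_k(x,t)=w(\Psi_t(x),k+t)=\ell(f^{-k}x,k+t).$$
In this section $S\ge2$ is fixed, and constants may depend on $S$.

### 4.1. Real weights

For a Lipschitz function $\Theta$, the function $\psi=e^{\Theta/\varepsilon}w$ satisfies
$$\frac12\frac{d}{dt}\|\psi\|^2=\frac1\varepsilon\int_\Omega(\partial_t\Theta+X\cdot\nabla\Theta+|\nabla\Theta|^2)|\psi|^2-\varepsilon\|\nabla\psi\|^2-\frac12\int_\Omega(\nabla\cdot X)|\psi|^2 .$$
Take $\Theta=\theta\circ\Psi_t^{-1}$. We obtain the Agmon inequality of [10, 8]: if $\partial_t\theta+C_S|\nabla\theta|^2\le0$, with $C_S$ large enough, then
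$$\|e^{\theta(t)/\varepsilon}\ell(t)\|\le C\|e^{\theta(s)/\varepsilon}\ell(s)\|,\qquad0\le s\le t\le S.\tag{4.2}$$

Let $U\Subset U'$, and split $\ell(s)$ into its parts inside and outside $U'$. Use $\theta=0$ for the first part. For the second, use $\theta=-L\operatorname{dist}(x,U)-C_SL^2t$ with $L$ small. This gives
$$\|\ell(t)\|_U\le C\|\ell(s)\|_{U'}+Ce^{-c/\varepsilon}\|\ell(s)\|.\tag{4.3}$$
If $\nabla\cdot\mathbf B=0$, the constant in (4.2) and the first constant in (4.3) equal $1$.

If $\Psi_s(U')\subset\omega$ for all $s$ in an interval $I\subset(0,S)$, averaging (4.3) over $I$ yields
$$\|\ell(t)\|_U\le C\|w\|_{\omega\times I}+Ce^{-c/\varepsilon}\|w(0)\|,\qquad\sup I\le t\le S.\tag{4.4}$$

### 4.2. Complex deformations

Fix an admissible family. Let $\mu(t)$ be a smooth function on $[0,S]$ whose values are diagonal $N\times N$ matrices with entries in $[0,1]$. Put $F^\zeta_t=F_{\mu(t)\zeta}$ and, for real $\zeta$,
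$$v_\zeta(x,t)=\ell(F_t^\zeta(x),t).$$

**Proposition 4.1.** *There are $\rho_S,C_S>0$, independent of $\varepsilon$ and $\mu$, and a holomorphic family $(\mathcal G_\zeta)_{|\zeta|<\rho_S}$ of bounded operators on $L^2(\Omega\times(0,S))$, with the following properties.*

1. *For real $\zeta$, every solution, and every smooth $\chi(t)$ vanishing near $t=0$, we have $\chi v_\zeta=\mathcal G_\zeta(\chi'v_\zeta)$.*
2. *Let $\theta=\theta_0(x)-t\theta_1(x)$, with $\theta_0,\theta_1$ real and Lipschitz, and suppose that*
$$\theta_1\ge C_S\big(|\nabla\theta|^2+|\partial_tF_t^\zeta|^2\big)\quad\text{a.e. in }\Omega\times(0,S).\tag{4.5}$$
*Then, for every $h\in L^2(\Omega\times(0,S))$,*
$$\|e^{\theta/\varepsilon}\mathcal G_\zeta h\|\le e^{C_S(1+\|\mu'\|_\infty)}\|e^{\theta/\varepsilon}h\|.$$

*Proof.* **Step 1: The equation for $v_\zeta$.** Let $\zeta$ be real, and put $H_t=\Psi_t\circ F^\zeta_t$. Let $G_\zeta=DH_t^*DH_t$ be the pulled-back metric, and $J_\zeta=(\det G_\zeta)^{1/2}$. Change variables by $H_t$ in the weak form of (4.1), and divide the test function by the smooth positive function $J_0$. We find that $v=v_\zeta$ satisfies, for all $\phi\in H^1(\Omega)$,
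$$\int_\Omega(1+p)\partial_tv\,\bar\phi+\varepsilon A\nabla v\cdot\nabla\bar\phi+(\beta\cdot\nabla v+qv)\bar\phi=0,\tag{4.6}$$
where
$$1+p=J_\zeta/J_0,\qquad A=(1+p)G_\zeta^{-1},\qquad q=(1+p)(\nabla\cdot X)\circ H_t,$$
$$\beta=-(1+p)(DF^\zeta_t)^{-1}\partial_tF_t^\zeta-\varepsilon A\nabla\log J_0 .$$
The velocity $X$ has disappeared from the first-order term.

The metric and the flow are analytic, so these coefficients extend holomorphically to small complex $\zeta$, with values in $L^\infty$. On a manifold, $(DF)^{-1}$ is read as $(DF^{\mathsf T}DF)^{-1}DF^{\mathsf T}$. The extensions satisfy
$$|p|+|A-A_0|\le C|\zeta|,\quad|\partial_tp|\le C(1+\|\mu'\|_\infty),\quad|\beta|\le C(\varepsilon+|\partial_tF_t^\zeta|),\quad|q|\le C,\tag{4.7}$$
and $A_0=G_0^{-1}$ is real and uniformly elliptic. The coefficient $p$ is complex and merely measurable in $x$, so the usual energy estimate is not available.

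**Step 2: A coercive model.** Conjugate (4.6) by $e^{\theta/\varepsilon-\lambda_0t}$, where $\lambda_0\ge1$. Then $\partial_t$ becomes $\partial_t+\lambda$, with
$$\lambda(x)=\lambda_0+\theta_1(x)/\varepsilon,$$
and the gradients acquire the terms $\mp\nabla\theta/\varepsilon$. Freeze the resulting coefficients in time for $t\notin[0,S]$.

Equip $\mathcal V=H^{1/2}(\mathbb R;L^2(\Omega))\cap L^2(\mathbb R;H^1(\Omega))$ with the norm
$$\|v\|_{\mathcal V}^2=\int_\Omega\int_{\mathbb R}(|\tau|+\lambda(x))|\hat v(x,\tau)|^2\,d\tau\,dx+\varepsilon\|\nabla v\|^2,$$
where $\hat v$ is the Fourier transform in time. Let $\mathcal P_0=\partial_t+\lambda-\varepsilon\nabla\cdot A_0\nabla$, understood weakly as a map $\mathcal V\to\mathcal V'$.

Let $\mathcal H$ be the Fourier multiplier $i\operatorname{sgn}\tau$. For a small fixed $\gamma>0$,
$$\operatorname{Re}\langle\mathcal P_0v,(1+\gamma\mathcal H)v\rangle\ge\iint(\gamma|\tau|+\lambda)|\hat v|^2+(c-C\gamma)\varepsilon\|\nabla v\|^2\ge c'\|v\|^2_{\mathcal V}.$$
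By the Lax–Milgram lemma, $\mathcal P_0$ is invertible, with a bound independent of $\varepsilon$ and $\lambda$.

Its inverse is causal. Indeed, if $\mathcal P_0v=0$ for $t<s$, the energy identity shows that $\|v(t)\|^2$ is nonincreasing on $(-\infty,s)$. It is also integrable there, so it vanishes.

**Step 3: Perturbation.** Write the conjugated operator as $\mathcal P_0+\mathcal R$. For each fixed $x$, interpolate between $L^2(\mathbb R)$ and $H^1(\mathbb R)$. This shows that multiplication by $\bar p(x,\cdot)$ is bounded for the norm $(\int(|\tau|+\lambda)|\hat v|^2d\tau)^{1/2}$, with bound
$$C\big(\|p\|_\infty+\lambda_0^{-1}\|\partial_tp\|_\infty\big).$$
This controls the term $p(\partial_t+\lambda)$ without any derivative of $p$ in $x$.

By (4.5) and (4.7), we also have
$$|\nabla\theta|+|\beta|\le C(C_S^{-1/2}+\lambda_0^{-1/2})\sqrt{\varepsilon\lambda},\qquad|q|\le C\lambda/\lambda_0 .$$
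The Cauchy–Schwarz inequality therefore gives
$$\|\mathcal R\|_{\mathcal V\to\mathcal V'}\le C\Big(|\zeta|+\frac{1+\|\mu'\|_\infty}{\lambda_0}+\lambda_0^{-1/2}+C_S^{-1/2}\Big).$$
Take $\rho_S$ small, $\lambda_0=C'(1+\|\mu'\|_\infty)$ with $C'$ large, and $C_S$ large. Then $\mathcal P_0+\mathcal R$ is inverted by a Neumann series. The inverse is causal, because $\mathcal R$ is local in time.

Undoing the conjugation and cutting off in time after $S$, we obtain $v\in\mathcal V$ that vanishes for $t<0$ and solves (4.6), with source $(1+p)h$, for $t<S$. By causality, such a $v$ is unique on $(0,S)$. In particular, it does not depend on $\theta$. Define $\mathcal G_\zeta h=v|_{(0,S)}$.

The bound on the inverse gives property 2, after increasing $C_S$. Taking $\theta_0=0$ and $\theta_1$ a large constant, the Neumann series shows that $\mathcal G_\zeta$ is holomorphic in $\zeta$. For real $\zeta$, the function $\chi v_\zeta$ is Lipschitz and solves the equation with $h=\chi'v_\zeta$. Uniqueness gives property 1. ∎

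**Corollary 4.2.** *Let $R\rho\le\rho_S$.*

1. *If $0\le s<s+\tau\le1$ and $\theta_0$ is $L$-Lipschitz, then*
$$\|e^{\theta_0/\varepsilon}\mathcal N_\rho\ell\|_{\Omega\times(s+\tau,S)}\le\exp\Big(\frac C\tau+\frac{C(L^2+\rho^2\tau^{-2})}\varepsilon\Big)\|e^{\theta_0/\varepsilon}\ell(s)\|.\tag{4.8}$$
2. *If $I=(s_1,s_2)\subset(0,S)$ and $U\Subset U'$, then*
$$\|\mathcal N_\rho\ell\|_{U\times(s_2,S)}\le C\|\mathcal N_{R\rho}\ell\|_{U'\times I}+Ce^{-c/\varepsilon}\|\mathcal N_{R\rho}\ell\|_{\Omega\times I}.\tag{4.9}$$

*Proof.* In both parts, $\mathcal G_\zeta(\chi'v_\zeta)$ is a holomorphic extension of $\chi v_\zeta$ to $|\zeta|<R\rho$. We bound it and apply Lemma 3.2.

(1) Let $\chi$ increase from $0$ to $1$ within $(s,s+\tau/2)$. Let $\mu$ be scalar and increase from $0$ to $1$ within $(s+\tau/2,s+\tau)$. Both derivatives are $O(1/\tau)$. The source $\chi'v_\zeta=\chi'\ell$ does not depend on $\zeta$, and it is bounded by (4.2). Take $\theta_1=C(L^2+\rho^2\tau^{-2})$.

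(2) Take $\mu=\mathrm{Id}$, and let $\chi$ increase from $0$ to $1$ within $I$. The source is dominated by $C\mathcal N_{R\rho}\ell$. Split it into its parts inside and outside $U'$, and use the same two weights as for (4.3). ∎

## 5. An observability inequality with exponential cost

**Proposition 5.1.** *Under (A1) and (A2), every solution satisfies*
$$\|w(1)\|\le e^{C/\varepsilon}\|w\|_{\omega\times(0,1)}.\tag{5.1}$$

*Proof.* For a domain, this is the corollary of the Carleman estimate in [8, Section 6]. That result holds for any $C^2$ domain, any Lipschitz tangential velocity and any nonempty open control region.

For a closed manifold, use the admissible family $F_\zeta(x)=\pi(x+\zeta)$, whose chains join any two points. Choose $t_*\in(0,1)$ and a nonempty open set $U'$ such that $\Psi_t(U')\subset\omega$ for $0\le t\le t_*$. By Lemma 3.3 and compactness,
$$\|h\|\le C\|h\|_{U'}^\vartheta\|\mathcal N_{2\rho}h\|^{1-\vartheta}.$$
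Let $b=\|w\|_{\omega\times(0,1)}$ and $0\le s<s'\le t_*$. Apply this inequality to $\ell(t)$ on the second half of $(s,s')$. With (4.2) and (4.8), we obtain
$$\|w(s')\|\le\exp\Big(\frac C{\varepsilon(s'-s)^2}\Big)b^\vartheta\|w(s)\|^{1-\vartheta}.$$

We may assume $b>0$. Take $s_j=t_*\nu^j$, where $1-\vartheta<\nu^2<1$, and put $u_j=\log^+(\|w(s_j)\|/b)$. Then
$$u_j\le C\nu^{-2j}/\varepsilon+(1-\vartheta)u_{j+1}.$$
The sequence $(u_j)$ is bounded, so iteration gives $u_0\le C/\varepsilon$. We conclude by (4.2). ∎

## 6. Proof of main results

We shall use the following elementary fact: for $0<c<C_0$,
$$e^{-c/\varepsilon}\alpha\le\alpha^{1-c/C_0}\qquad\text{whenever }1\le\alpha\le e^{C_0/\varepsilon}.\tag{6.1}$$

### 6.1. Proof of Theorem 1.2

By Proposition 2.2, the family $F_\zeta=P_\zeta$ is admissible. Any two points of a leaf are joined by a chain as in Lemma 3.3, for every $\rho$.

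**Step 1: Choice of the constants.** Applying (LFC) to $f^2x$, we see that every leaf has a point that enters $\omega$ at a time $t>2$. The set of $x$ whose leaf meets a given open set is open. By compactness, we may therefore take $t\in(2,S_0)$ for a fixed $S_0$.

Fix a multiple $n>S_0$ of $n_0$ with $2^{n/n_0}\ge2R^2$. Put $S=n+2$, fix $\rho$ small enough for Corollary 4.2, and let $\rho'=\rho/(2R^2)$. Iterating Proposition 2.2(2) gives the gain of analyticity
$$\mathcal N_\rho\ell_{k+n}(f^nx,t)\le\mathcal N_{\rho'}\ell_k(x,n+t).\tag{6.2}$$

Let $T$ be an integer, and put
$$b=\|w\|_{\omega\times(0,T)},\qquad a_k=\|\mathcal N_\rho\ell_k\|_{\Omega\times(1,2)},\qquad\alpha_k=\max(1,a_k/b).$$
By (5.1) we may assume $b>0$. By (4.8) and (5.1),
$$\alpha_k\le e^{C_0/\varepsilon}\qquad\text{for }1\le k\le T.\tag{6.3}$$

**Step 2: The recursion.** Let $1\le k\le T-n$. By (4.9) with $U=U'=\overline\Omega$,
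$$\|\mathcal N_{\rho/R}\ell_k\|_{\Omega\times(2,S)}\le Ca_k.\tag{6.4}$$

Fix $x\in\overline\Omega$. Its leaf contains a point $x'$ with a neighborhood $U'$ such that $\Psi_t(U')\subset\omega$ for $t$ in some interval $I\subset(2,n)$. Hence $\|\ell_k\|_{U'\times I}\le Cb$. Lemma 3.3, Hölder's inequality in time and (6.4) give a neighborhood $U_1$ of $x$ such that
$$\|\mathcal N_{\rho/2R}\ell_k\|_{U_1\times I}\le Cb^\vartheta a_k^{1-\vartheta}.$$
For a neighborhood $U\Subset U_1$ of $x$, (4.9) and (6.4) then yield
$$\|\mathcal N_{\rho'}\ell_k\|_{U\times(n+1,n+2)}\le Cb^\vartheta a_k^{1-\vartheta}+Ce^{-c/\varepsilon}a_k .$$

Cover $\overline\Omega$ by finitely many such sets $U$. Using (6.1), (6.2) and (6.3), we find $\sigma\in(0,1)$ such that
$$\alpha_{k+n}\le C\alpha_k^{1-\sigma},\tag{6.5}$$
with $C,\sigma$ independent of $\varepsilon$, $k$ and $T$.

**Step 3: Conclusion.** Take $T=jn+3$ with $j\ge0$. By (6.3) and (6.5),
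$$\alpha_{1+jn}\le C^{1/\sigma}\exp\big(C_0(1-\sigma)^j/\varepsilon\big).$$
By (4.2), $\|w(T)\|\le Ca_{1+jn}$. This proves (1.3) for these values of $T$. The other values follow from (5.1) and the monotonicity of $\mathcal K$. ∎

*Proof of Corollary 1.3.* Condition (H) holds with $E$ the strong stable bundle and $E'$ the weak unstable bundle. By transitivity, the points with dense backward orbit are dense. By the local product structure, $W(x)$ meets the weak unstable manifold of such a point. The backward orbit of the intersection point is asymptotic to a dense orbit, so it enters $\omega$. Thus (LFC) holds. ∎

*Proof of Corollary 1.4.* Take $w=e^{-\lambda t}\phi$ and $T=n+1$. Then $a_{1+n}=e^{-n\operatorname{Re}\lambda}a_1$, so (6.5) gives $a_1\le Ce^{C|\operatorname{Re}\lambda|}b$. It remains to note that
$$\|\phi\|\le Ce^{C|\operatorname{Re}\lambda|}a_1,\qquad b\le Ce^{C|\operatorname{Re}\lambda|}\|\phi\|_\omega .\qquad∎$$

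### 6.2. Proof of Theorem 1.5

The leaves now cover only $\Sigma$. We localize the solution near $\Lambda$, where it decays like a Gaussian away from $\Sigma$. This decay pays for analyticity in the directions transverse to the leaves.

Normalize $\|w(0)\|=1$. Since the flow is incompressible, the $L^2$ norm of any solution is nonincreasing. The letter $\mathsf e$ denotes any quantity bounded by $Ce^{-c/\varepsilon}$, with constants independent of the index $j$ below.

**Step 1: The sets and the deformations.** Take $V$ from Lemma 2.3, an open neighborhood $V_1\Subset V$ of $\Lambda$, and the corresponding $V_0$ and $S_0$. Put
$$\delta=\operatorname{dist}\big(\cdot,\Sigma\cup(\mathbb R^d\setminus V)\big)\le D.$$
Shrinking $V_0$, we have $\delta=D$ on $\overline{V_0}$.

Fix a multiple $n>S_0$ of $n_0$ with $2^{n/n_0}\ge4R^2$ and $f^{-n}\Sigma\subset V_0$. Put $S=n+2$. Choose open sets
$$Z_n\subset V''\Subset V'\Subset V_0$$
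such that (2.2) holds on $\overline{V'}$. The compact set $Y=\overline V\setminus f^n(V'')$ does not meet $\Sigma$. Fix $\delta_*>0$ such that $D\ge3\delta_*$ on $Y$.

Extend $P_\zeta-\mathrm{id}$ from $\Sigma$ by Whitney's linear extension operator for Lipschitz functions [19, Chapter VI], and call the resulting maps $\tilde P_\zeta$. Let $\psi$ be a smooth cutoff, supported in $V$, with $0\le\psi\le1$ and $\psi=1$ on $V_1$. For $\zeta,\eta\in\mathbb C^d$, set
$$F_\zeta(x)=\tilde P_{\psi(x)\zeta}(x),\qquad F^+_{(\zeta,\eta)}(x)=F_\zeta(x)+M\delta(x)\eta .$$
These maps are small Lipschitz perturbations of the identity, and equal the identity outside $V$. So both families are admissible. Denote the associated operators by $\mathcal N$ and $\mathcal N^+$.

We claim that $M$ can be chosen so that, for small $\rho$ and $\rho'=\rho/(2R^2)$,
$$\mathcal N_\rho(h\circ f^{-n})(f^nx)\le\mathcal N^+_{\rho'}h(x),\qquad x\in V'.\tag{6.6}$$
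Let $y=f^nx$ and $\zeta'=\psi(y)\zeta$, and let $y_0\in\Sigma$ be a point nearest to $y$. By Proposition 2.2(2),
$$f^{-n}P_{\zeta'}(y_0)=P_\xi(f^{-n}y_0),\qquad|\xi|\le|\zeta|/(4R^2).$$
With $\zeta'$ and $\xi$ fixed, the maps $f^{-n}\circ\tilde P_{\zeta'}-f^{-n}$ and $\tilde P_\xi\circ f^{-n}-f^{-n}$ have Lipschitz constant $O(|\zeta|)$, and they agree at $y_0$. Therefore
$$|f^{-n}F_\zeta(y)-F_\xi(x)|\le C|\zeta|D(y)\le C|\zeta|\delta(x).$$
For $M$ large, we can thus write $f^{-n}F_\zeta(y)=F^+_{(\xi,\eta)}(x)$ with $|\eta|\le|\zeta|/(4R^2)$, taking $\eta=0$ if $\delta(x)=0$. Both $\xi$ and $\eta$ are holomorphic in $\zeta$ and real for real $\zeta$. This proves (6.6).

**Step 2: Localized solutions.** The compact set $Y'=\overline V\cap\{D\ge\delta_*\}$ contains $Y$ and does not meet $\mathcal T^-$. By (4.4) and a finite covering, there is an integer $k_0$ such that, for all integers $k\ge k_0$,
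$$\|w(k)\|_{Y'}\le C\|w\|_{\omega\times(k-k_0,k)}+\mathsf e.\tag{6.7}$$

Put $t_j=k_0+jn$. Define solutions $z^j$ by the data
$$z^0(t_0)=\mathbf 1_{\{D<\delta_*\}}w(t_0),\qquad z^{j+1}(t_j)=\mathbf 1_{V'}z^j(t_j).$$

We first show that they are concentrated near $\Sigma$. For $L$ large, the function $\tilde D=D+L\operatorname{dist}(\cdot,V')$ equals $D$ on $V'$. By (2.2), it satisfies $D\circ f^n\le\tilde D/2$ everywhere. Apply (4.2), whose constant is $1$, with
$$\theta=\kappa_0\big(1-\tfrac t{2n}\big)\tilde D^2$$
and $\kappa_0$ small. It follows that $\|e^{\kappa_0D^2/\varepsilon}z^j(t_j)\|$ is nonincreasing in $j$, and hence at most $e^{\kappa_0\delta_*^2/\varepsilon}$. Consequently,
$$\|z^j(t_j)\|_{\{D\ge2\delta_*\}}\le\mathsf e.\tag{6.8}$$

Next we compare $z^j$ with $w$. Put
$$d_j=\|(w-z^j)(t_j)\|_V,\qquad b_j=\|w\|_{\omega\times(t_j-k_0,t_j)}.$$
By (6.7), $d_0\le Cb_0+\mathsf e$. At time $t_j$, the difference $w-z^{j+1}$ equals $w-z^j$ on $V'$. So (4.3), with first constant $1$, bounds its norm on $f^n(V'')$ at time $t_{j+1}$ by $d_j+\mathsf e$. On $Y$, its norm at that time is at most $Cb_{j+1}+\mathsf e$, by (6.7) and (6.8). Thus
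$$d_{j+1}\le(d_j^2+Cb_{j+1}^2)^{1/2}+\mathsf e .$$
The time intervals defining the $b_j$ have bounded overlap. Hence
$$d_j\le C\|w\|_{\omega\times(0,t_j)}+(j+1)\mathsf e.\tag{6.9}$$

**Step 3: Analytic bounds.** Put
$$\ell^j(x,t)=z^j(\Psi_t(x),t_j+t),\qquad a_j=\|e^{\kappa\delta^2/\varepsilon}\mathcal N_\rho\ell^j\|_{V\times(1,2)}.$$
We choose $\kappa$ small and then $\rho$ small, as required in this step. By (4.8), $a_j\le e^{C/\varepsilon}$.

Consider a solution whose data have norm at most $2$, and norm $\mathsf e$ on a set $Q'$. Let $Q\Subset Q'$. Apply (4.8) with $\theta_0=-L\operatorname{dist}(\cdot,Q)$ and $L$ small. For $\kappa$ and $\rho$ small, it gives
$$\|e^{\kappa\delta^2/\varepsilon}\mathcal N_\rho\ell\|_{Q\times(1,2)}\le\mathsf e.$$
We use this twice, starting from time $t_{j+1}$:

- for $z^{j+1}$ with $Q=Y$, which is allowed by (6.8);
- for $z^{j+1}-z^j$ with $Q=f^n(V'')$, which is allowed by (4.3), since this difference vanishes on $V'$ at time $t_j$.

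Now use (6.6), together with $\delta(f^nx)\le\delta(x)/2$ on $V'$. We obtain
$$a_{j+1}\le\|e^{\kappa\delta^2/(4\varepsilon)}\mathcal N^+_{\rho'}\ell^j\|_{V_0\times(n+1,n+2)}+\mathsf e.\tag{6.10}$$

To bound $\mathcal N^+\ell^j$, apply Proposition 4.1 to the family $F^+$, with $|(\zeta,\eta)|<\rho$. Let $\mu(t)$ send $(\zeta,\eta)$ to $(\zeta,\nu(t)\eta)$, where $\nu$ increases from $0$ to $1$ within $(2,3)$. Let $\chi$ increase from $0$ to $1$ within $(1,2)$. Then the time derivative of the deformation is at most $C\rho\delta$.

The source is dominated by $C\mathcal N_\rho\ell^j$ on $V$. Outside $V$, where $\delta=0$, it equals $\chi'\ell^j$. The weight
$$\theta=\kappa\big(1-\tfrac t{2S}\big)\delta^2$$
satisfies (4.5) as soon as $\kappa/(2S)\ge C_S(4\kappa^2+C\rho^2)$. With this weight, the part of the source in $V$ contributes at most $Ca_j$, and the other part at most $C$.

For the other part, we may also use $\theta=-L\operatorname{dist}(x,V_1)-Ct(L^2+\rho^2)$. Its contribution on $V_1$ is then $\mathsf e$, with constants independent of small $\kappa$ and $\rho$. This absorbs the factor $e^{\kappa\delta^2/\varepsilon}$ for small $\kappa$. By Lemma 3.2,
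$$\|e^{\kappa\delta^2/(2\varepsilon)}\mathcal N^+_{\rho/R}\ell^j\|_{V_1\times(3,S)}\le Ca_j+\mathsf e,\qquad\|\mathcal N^+_{\rho/R}\ell^j\|_{\Omega\times(3,S)}\le C(a_j+1).\tag{6.11}$$
The parameters $\kappa$ and $\rho$ are now fixed.

**Step 4: The recursion.** By condition 3 and compactness, there is an integer $k_1\ge2$ such that every point of $\overline\Omega\setminus V_0$ enters $\omega$ at some time in $(-k_1,k_1)$. Let $J\le1/\varepsilon$, and put
$$T_1=t_J+k_1,\qquad b=\|w\|_{\omega\times(0,T_1)}+e^{-c_*/\varepsilon},\qquad\alpha_j=\max(1,a_j/b).$$
We take $c_*\in(0,1]$ so small that $(J+1)\mathsf e\le Cb$ for each of the finitely many error terms $\mathsf e$ in this proof. Then $d_j\le Cb$ by (6.9), and $\alpha_j\le e^{C_0/\varepsilon}$, for $j\le J$.

Let $j<J$ and $x\in\Sigma\cap\overline{V_0}$. By Lemma 2.3(2), a chain for $F^+$ contained in $V_1$ joins $x$ to a point $x'$. This point has a neighborhood $U'\Subset V_1$ that is carried into $\omega$ during an interval $I\subset(3,n)$. Applying (4.3) to $w-z^j$, we get
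$$\|\ell^j\|_{U'\times I}\le C(b+d_j)+\mathsf e\le Cb.$$
Lemma 3.3 with $O=V_1$, and the first inequality in (6.11), give a neighborhood $U_1$ of $x$ such that
$$\|\mathcal N^+_{\rho/2R}\ell^j\|_{U_1\times I}\le Cb\,\alpha_j^{1-\vartheta}.$$
For a neighborhood $U\Subset U_1$ of $x$, (4.9) and the second inequality in (6.11) yield
$$\|\mathcal N^+_{\rho'}\ell^j\|_{U\times(n+1,n+2)}\le Cb\,\alpha_j^{1-\vartheta}+Ce^{-c/\varepsilon}a_j+\mathsf e .$$

Finitely many such sets $U$ cover $\Sigma\cap\overline{V_0}$. On the rest of $V_0$, the function $\delta$ is bounded below, so (6.11) bounds the same norm by $Ce^{-c/\varepsilon}a_j+\mathsf e$. By (6.1), there is $\sigma\in(0,1)$ such that
$$\|\mathcal N^+_{\rho'}\ell^j\|_{V_0\times(n+1,n+2)}\le Cb\,\alpha_j^{1-\sigma}.$$
By the Cauchy–Schwarz inequality, the norm in (6.10) is at most the geometric mean of this norm and the first norm in (6.11). Therefore
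$$\alpha_{j+1}\le C\alpha_j^{1-\sigma/2}.$$
Choose $J=\lceil C_2\log(1/\varepsilon)\rceil$ with $C_2$ large and $\varepsilon$ small. Then $a_J\le Cb$.

**Step 5: Conclusion.** By (4.3) applied to $w-z^J$,
$$\|\ell_{t_J}\|_{V_1\times(1,2)}\le a_J+Cd_J+\mathsf e\le Cb.$$
Using (4.3) again, we get $\|\ell_{t_J}(k_1)\|_{V_0}\le Cb$. On $\overline\Omega\setminus V_0$, the same bound follows from the choice of $k_1$ and from (4.4), applied from time $t_J-k_1$.

Removing the normalization, every solution satisfies
$$\|w(T_1)\|\le C\|w\|_{\omega\times(0,T_1)}+Ce^{-c_*/\varepsilon}\|w(0)\|,$$
where $T_1\le C\log(1/\varepsilon)$ is an integer. Apply this on $N_1$ consecutive intervals starting at time $1$, and bound $\|w(1)\|$ by (5.1). If the fixed integer $N_1$ is large enough, the factor $e^{-N_1c_*/\varepsilon}$ absorbs $e^{C/\varepsilon}$. Hence $\mathcal K(\varepsilon,1+N_1T_1)\le C$. ∎

### 6.3. Proof of Theorem 1.6

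**Step 1: A distance function.** Let $Z$ be the closure of the union of the iterates under $f^k$, $k\ge0$, of the given point or leaf. Then $f(Z)\subset Z$, and $\bigcup_{t\ge0}\Psi_t(Z)$ is at positive distance from $\omega$. We look for $n\geq1$ and $\delta_1>0$ such that $\varrho=\min(\operatorname{dist}(\cdot,Z),\delta_1)$ satisfies
$$\varrho(f^nx)\le e^{Ln}\varrho(x).\tag{6.12}$$

In part 1, take $n=1$ and $e^L=\max(2,\operatorname{Lip}f)$.

In part 2, $Z$ is invariant under $P_\zeta$ for real $\zeta$. Let $x$ be near $Z$, and let $z\in Z$ be a nearest point. Write $x-z=v+v'+O(|x-z|^2)$, with $v\in E_z$ and $v'\in E'_z$. Then $P_v(z)\in Z$ and $x-P_v(z)=v'+O(|x-z|^2)$. Hence
$$\operatorname{dist}(f^nx,Z)\le\big(C\|Df^n(z)|_{E'}\|+C_n|x-z|\big)|x-z|.$$
For any $L>0$, (6.12) follows by taking $n$ large and then $\delta_1$ small.

**Step 2: A solution that is hardly observed.** Let $T$ be an integer. There is $\delta_2>0$ such that $\varrho(x)\ge\delta_2$ whenever $\Psi_t(x)\in\omega$ for some $t\in[0,n]$. Put $s=\delta_2e^{-LT}/2$, and let $w(0)$ be the indicator function of a ball of radius $s$ centered on $Z$.

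For $\kappa>0$, let $\theta^j=\kappa e^{-Lnj}\varrho$. By (4.2), for $0\le t\le n$,
$$\|e^{\theta^j/\varepsilon}\ell_{jn}(t)\|\le C\exp\big(C\kappa^2e^{-2Lnj}/\varepsilon\big)\|e^{\theta^j/\varepsilon}w(jn)\|.$$
By (6.12), $\theta^{j+1}\circ f^n\le\theta^j$, so these inequalities can be chained. Moreover, $\theta^0\le\kappa s$ on the support of $w(0)$. For $jn\le T$, we have $\theta^j\ge2\kappa s$ at the points carried into $\omega$ during $[0,n]$. Therefore
$$\|w\|_{\omega\times(0,T)}\le e^{CT}\exp\big((C'\kappa^2-\kappa s)/\varepsilon\big)\|w(0)\|.$$
With $\kappa=s/(2C')$, the exponent equals $-s^2/(4C'\varepsilon)$.

**Step 3: Conclusion.** As in [8], we use the conservation of $\int_\Omega w$. It gives
$$\|w(T)\|\ge c\int_\Omega w(0)\ge cs^{d/2}\|w(0)\|.$$
This proves (1.4) for integer $T$. The monotonicity of $\mathcal K$ gives the general case. ∎

## 7. Open problems

- Does Corollary 1.3 hold for all analytic transitive Anosov flows? When $E$ is only Hölder continuous, the deformations $P_\zeta$ are not Lipschitz and Proposition 4.1 does not apply.
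- Do Theorems 1.2 and 1.5 remain true for smooth, non-analytic velocities?
- Does the minimal time for a given bounded cost, divided by $\log(1/\varepsilon)$, have a limit? If so, does this limit depend on $\omega$ for the geodesic flow of a hyperbolic surface?
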